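# Limits of Sequential Balancing Weights under Multiple Missing Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential balancing estimates the weights of a pattern graph model by matching moments of each missing pattern to the reweighted complete cases. It was designed to keep errors from accumulating along the graph. We determine how far this is possible for binary variables, with correctly specified main-effect odds, cumulative log odds bounded by $B\le1/4$, and a well-conditioned design. Consider a dropout model with $D$ incomplete patterns and $D^2$ baseline covariates. Local estimation of the odds needs a sample size polynomial in $D$. In contrast, every estimator that sees the incomplete patterns only through sample moments of a fixed order has constant worst-case error at all sample sizes between a polynomial and an exponential in $D$. With moments of order $k\le D/2$, the asymptotic minimax variance is $\exp\{D\,[\Theta(B/k)]^{4k-2}\}$ up to polynomial factors. For fixed $B$, the order needed for polynomial variance is therefore $(1/4+o(1))\log D/\log\log D$. For smooth estimators and arbitrary bases fixed in advance, polynomial variance takes $D^{\Theta(\log D/\log\log D)}$ basis functions per pattern. On every regular pattern graph with $M$ patterns, moments of order $O(\log M/\log\log M)$ suffice.

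## 1 Introduction

A data set with missing entries usually contains many response patterns, and its analysis needs an assumption that links them. Missing at random (Rubin, 1976) is one such assumption. Pattern mixture models (Little, 1993) offer others, which specify the law of the missing variables in each pattern. The pattern graphs of Chen (2022) organize these choices by letting each pattern borrow that law from its parents in a directed graph. Recent developments include tree graphs (Suen and Chen, 2026) and fractional imputation on a fixed graph (Cho, Kim and Berg, 2026).

Under a pattern graph, the inverse propensity weight is a sum over paths of products of odds. Each odds function can be estimated locally, by comparing a pattern with its parents, but the estimation errors are then multiplied together. Dong, Wong and Chan (2025) proposed sequential balancing as a remedy. Building on balancing weights (Zubizarreta, 2015; Zhao, 2019), they fit each odds function so that the cumulative weights on the complete cases reproduce chosen moments of the pattern. Their efficiency theory keeps the graph fixed while the sample and the basis grow. It leaves open whether the method controls the accumulation of error as the graph gets deeper.

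In this paper, we show that in the worst case it does not, and we find what a repair costs. We work with binary variables, correct main-effect odds and nearly uniform true weights. In a dropout model of depth $D$ with enough baseline covariates, local estimation has risk polynomial in $D$ and the number of variables. Sequential balancing with moments of any fixed order has exponential variance. The information is lost when the incomplete records are reduced to moments, so no change of loss, link or penalty recovers it. We give matching bounds on the exponent, which locate a threshold at interactions of order $\frac14\log D/\log\log D$. We also show that no prespecified basis of polynomial size, of any functional form, gives a smooth estimator with polynomial variance.

The closest results concern off-policy evaluation. Wang, Foster and Kakade (2021) prove an exponential lower bound for linear value functions under large distribution shift. Li and Jiang (2026, Proposition 24) show that their recursively moment-matched weights can be exponentially sensitive to the policy, despite bounded second moments and well-conditioned features. In our examples the shift is arbitrarily small, the model for the weights is correct, and the problem is easy with individual records. Our lower bounds cover all estimators based on the moments.

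Moment matching was used by Dagan and Feldman (2020) to bound nonadaptive statistical query algorithms. Huggins, Adams and Broderick (2017) and Jayakumar et al. (2026) use polynomial approximation to estimate from low-order moments. Here the sharp exponent is governed by rational approximation.

## 2 Missing data assumptions

### 2.1 Preliminaries

Let $L\in\{-1,1\}^d$, $d\ge2$, and let $R\in\{0,1\}^d$ indicate the observed coordinates. There are $M$ possible patterns, including the complete pattern $1_d$. We observe $N$ independent copies of $(L^{[R]},R)$, where $L^{[r]}$ is the subvector recorded in pattern $r$. The empirical measure is $\mathbb P_N$, and $\mu$ is the law of $L$ given $R=1_d$. The target is the mean $\theta=\mathbb E L_{(v)}$ of one coordinate.

Every function on the cube is a unique linear combination of the monomials $l_U=\prod_{i\in U}l_{(i)}$. Let $\|f\|_A$ be the sum of the absolute values of its coefficients. Then $\|fg\|_A\le\|f\|_A\|g\|_A$. Also $\|f\|_\infty\le\|f\|_A$, with equality for affine $f$. We write $\|f\|$ for the $L_2(\mu)$ norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

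### 2.2 Regular pattern graphs

A regular pattern graph is a directed graph on the patterns in which $1_d$ is the only source, and every parent observes a strict superset of the variables of its child. Write $\mathsf{Pa}(r)$ for the parents of $r$. The model of Chen (2022) is

$$
P(L=l,R=r)=P(R=1_d)\,\mu(l)\,Q^r(l),\qquad Q^{1_d}=1,\qquad Q^r(l)=O^r(l^{[r]})\sum_{s\in\mathsf{Pa}(r)}Q^s(l). \tag{1}
$$

Here $O^r$ is the odds of pattern $r$ against its parents, and $Q^r$ is its cumulative odds against the complete pattern.

**Assumption 2.1.** For a given $0<B\le1/4$:

- **A:** Each $\log O^r$ is affine in $l^{[r]}$.
- **B:** $|\log Q^r(l)|\le B$ for all $r$ and all $l\in\{-1,1\}^d$.
- **C:** The second moment matrix of $(1,L)$ under $\mu$ has eigenvalues in $[1/2,2]$.

Let $\mathcal M$ be the set of laws satisfying (1) and Assumption 2.1. In this model $P(R=r\mid L)$ is within a factor $e^{2B}$ of $1/M$. Small $B$ therefore means that the data are close to missing completely at random. Also,

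$$
\big\|\log\{|\mathsf{Pa}(r)|\,O^r\}\big\|_A\le 2B,\qquad\qquad \|f\|_A\le2\sqrt d\,\|f\|\quad\text{for affine } f. \tag{2}
$$

### 2.3 A dropout model

Let $L=(X,Y_0,\dots,Y_D)$, where $D\ge2$ and $X$ consists of $p$ baseline covariates. Thus $d=p+D+1$. Visits are numbered backward from the end of the study. Pattern $j\in\{0,\dots,D\}$ observes $(X,Y_j,\dots,Y_D)$, so $Y_j$ is its last recorded outcome and pattern $0$ is complete.

The graph is $0\to1\to\cdots\to D$, the neighboring-case restriction (Thijs et al., 2002). Each incomplete pattern has one parent, so the three types of mixture coefficients in Dong, Wong and Chan (2025) coincide.

Let $\mathcal D\subset\mathcal M$ consist of the laws for which $\log O^j$ is affine in $(X,Y_j)$. That is, the odds depend on the baseline covariates and the last recorded outcome. The target in this model is $\theta=\mathbb EY_J$, with $J=\lfloor D/2\rfloor$.

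## 3 The estimation methods

Given estimated odds, recursion (1) yields $\hat Q^r$ and the weights $\hat w=\sum_r\hat Q^r$. The weighted estimator of $\theta$ is the $\hat w$-weighted mean of $L_{(v)}$ over the complete cases, or zero if there are none.

### 3.1 Local estimation

The local estimator $\hat\theta_{\rm local}$ takes $\hat O^r=e^{\hat a}$, where $\hat a$ minimizes the tailored loss

$$
\mathbb P_N\big\{1_{R\in\mathsf{Pa}(r)}e^{a(L^{[r]})}-1_{R=r}\,a(L^{[r]})\big\}
$$

over affine $a$ with $\|a+\log|\mathsf{Pa}(r)|\|_A\le2B$. This is the local method of Dong, Wong and Chan (2025), with an $\ell_1$ constraint in place of the penalty. It uses individual records from the parent patterns.

### 3.2 Sequential estimation

Sequential balancing chooses a basis $\Phi^r$ for each pattern and visits parents before children. It sets $\hat O^r=\exp(\hat\alpha^\top\Phi^r)$, where $\hat\alpha$ minimizes

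$$
\mathbb P_N\Big\{1_{R=1_d}\,e^{\alpha^\top\Phi^r}\sum_{s\in\mathsf{Pa}(r)}\hat Q^s-1_{R=r}\,\alpha^\top\Phi^r\Big\}+\lambda\sum_i t_i|\alpha_i|. \tag{3}
$$

Pattern $r$ enters (3) only through $\mathbb P_N(1_{R=r}\Phi^r)$.

We define the **order-$k$ summary** to consist of all pattern labels, all complete records, and the exact sample moments $\mathbb P_N(1_{R=r}L_U)$ for every set $U$ of at most $k$ variables observed in $r$. If the basis functions have degree at most $k$, the sequential estimator with given tuning parameters is a function of this summary. The same is true of any other method that calibrates the complete cases to these moments.

### 3.3 Drawbacks of sequential estimation

A small example illustrates the mechanism. Under $\mu$, let $X_1,\dots,X_D,Y_0,\dots,Y_3$ be independent uniform signs. For $j\ge4$ put
$$
Y_j=-X_j\,\mathrm{sign}(Y_{j-1}+Y_{j-2}+Y_{j-3}).
$$
Let $Q^j=1+tX_j$ with $0<t<1$. The outcomes are independent among the complete cases. In pattern $j\ge4$, however, $Y_j$ has correlation $-t/2$ with each of $Y_{j-1},Y_{j-2},Y_{j-3}$.

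Let $\hat\beta_j$ be the fitted coefficient of $Y_j$ in $\log O^j$, using the basis $(1,X,Y_j)$. Its true value is zero. Linearizing the balancing equation for $Y_j$ gives

$$
\hat\beta_j=\tfrac t2(\hat\beta_{j-1}+\hat\beta_{j-2}+\hat\beta_{j-3})+\text{sampling error}.
$$

This recursion is explosive when $t>2/3$. Pattern $j$ cannot correct an earlier error on a variable it does not observe, so it restores balance by making a new error on a variable it does observe. The proofs produce this effect for arbitrarily small $B$ and conceal it from higher moments.

### 3.4 Joint estimation using higher moments

For the upper bounds, we keep the main-effect odds model and fit more moments than it has parameters. Let $\mathcal F_k$ contain:

- the functions $1_{R=r}L_U$, with $U$ observed in $r$ and $|U|\le k$;
- the functions $1_{R=1_d}Q^r(L)L_U$, with $r$ and $U$ arbitrary and $Q^r$ taken from any law in $\mathcal M$.

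Put $\|P-P'\|_{(k)}=\sup_{f\in\mathcal F_k}|Pf-P'f|$. The **joint estimator** is $\theta(\tilde P)$, where $\tilde P$ minimizes $\|\mathbb P_N-\tilde P\|_{(k)}$ over the compact model in question, $\mathcal M$ or $\mathcal D$. It is a function of the order-$k$ summary. We make no claim about its computational cost.

## 4 Finite-sample and asymptotic properties

We begin with two guarantees that hold on all graphs. The polynomial factors are not optimized.

**Theorem 4.1.** *There are absolute constants $C,C_0$ such that, on every regular pattern graph and uniformly over $\mathcal M$, each of the following has mean squared error at most $Cd^3M^6/N$:*

*(a) the local estimator;*

*(b) the joint estimator of order $k$, provided $k!\ge C_0M$.*

Part (b) needs only $k=O(\log M/\log\log M)$. The next theorem shows that no fixed order is enough. Let

$$
\mathcal E_k(N)=\inf_{\hat\theta}\ \sup_{P\in\mathcal D}\ \mathbb E_P\{\hat\theta-\theta(P)\}^2,
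$$

where the infimum is over all functions of the order-$k$ summary.

**Theorem 4.2.** *Fix $k\ge1$ and $0<B\le1/4$. There are $c,C>0$, depending only on $k$ and $B$, such that if $p\ge4kD$, then*

$$
\mathcal E_k(N)\ge c\qquad\text{whenever}\qquad d^C\le N\le e^{cD}.
$$

*The bound holds even if $\mu$ is known.*

The proof also covers a sample split in advance into a fixed number of equal folds, with a summary for each fold. The constants then depend on the number of folds. Hence cross-validating (3) does not avoid the bound.

We next determine the exponent.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for all $k\ge1$, $D\ge2$, $0<B\le1/4$ and $p\ge2kD$,*

$$
d^{-C}\exp\Big\{D\Big(\frac{cB}{k}\Big)^{4k-2}\Big\}\le\liminf_{N\to\infty}N\mathcal E_k(N)\le\sup_{N\ge1}N\mathcal E_k(N)\le d^{C}\exp\Big\{D\Big(\frac{CB}{k}\Big)^{4k-2}\Big\}.
$$

*The joint estimator over $\mathcal D$ attains the upper bound.*

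Substituting $k=(a+o(1))\log D/\log\log D$ gives a sharp threshold.

**Corollary 4.4.** *Fix $B$ and $a\ge0$, let $p=D^2$, and take $k\ge1$ of this form as $D\to\infty$. If $a>1/4$, then $\sup_NN\mathcal E_k(N)\le D^C$ for large $D$. If $a<1/4$, then $\liminf_NN\mathcal E_k(N)=\exp(D^{1-4a+o(1)})$.*

Finally, we allow arbitrary bases $\Phi^j$ of functions of the observed variables, each containing the constant. Some regularity of the estimator is now needed, because one exact real-valued moment can encode an entire empirical distribution.

Let $\mathcal H_\Phi$ be the space of functions $F(l,j)$ with $F(\cdot,0)$ arbitrary and $F(\cdot,j)\in\operatorname{span}\Phi^j$ for $j\ge1$. Call $P\in\mathcal D$ *interior* if $\mu$ has full support and the inequalities in Assumptions 2.1.B and 2.1.C are strict. A dot denotes the derivative along a smooth path in $\mathcal D$ through $P$. Define

$$
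V_\Phi(P)=\inf\{PF^2:\ F\in\mathcal H_\Phi,\ \dot PF=\dot\theta\text{ along every path}\},\qquad\inf\emptyset=\infty. \tag{4}
$$

Consider an estimator that is a differentiable function of the sample averages of $\mathcal H_\Phi$, and that returns $\theta$ at the population averages. By the chain rule, its influence function is feasible in (4). Its asymptotic variance is therefore at least $V_\Phi(P)$.

This applies to (3) with $\lambda=0$ and any fixed linearly independent bases whose spans contain $(1,X,Y_j)$. Indeed, the Jacobian of the balancing equations is block triangular with positive definite diagonal blocks. A penalty $\lambda=o(N^{-1/2})$ perturbs those equations by $o(N^{-1/2})$ and leaves the asymptotic variance unchanged.

**Theorem 4.5.** *Fix $0<B\le1/4$, let $p=D^2$, and let $D$ be sufficiently large. For any bases fixed in advance with at most $K$ functions per pattern, some interior $P\in\mathcal D$ satisfies*

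$$
V_\Phi(P)\ \ge\ K^{-4}\,D^{\log D/(40\log\log D)}.
$$

*Conversely, there are bases with $K\le D^{C\log D/\log\log D}$ for which $V_\Phi(P)\le CD^6$ at every interior $P\in\mathcal D$.*

These are worst-case results for growing depth, and the constants in the lower bounds are small. They do not conflict with fixed-graph asymptotics, or with good performance on shallow graphs. The constant $1/4$ is established for the model $\mathcal D$. Theorem 4.5 does not cover bases selected after seeing the data.

## Appendix A. Proof of Theorem 4.1

**Proof sketch.** Local errors add on the log scale, which costs only a polynomial factor. For the joint estimator, a Taylor polynomial of the odds converts moments of the parents into an approximate local balancing equation.

*Proof.* Each $Q^r$ is a sum over paths of products of odds, and no pattern occurs twice on a path. Hence any two systems of odds satisfy, pointwise,

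$$
|\log\tilde Q^r-\log Q^r|\le\sum_{s\ne1_d}|\log\tilde O^s-\log O^s|. \tag{5}
$$

Let $\Delta=\|\mathbb P_N-P\|_{(d)}$. The functions in $\mathcal F_d$ are bounded by 2. By (2) and (5), their log covering number in the supremum norm is at most $CMd\log(CM/\epsilon)$. Hoeffding's inequality and Dudley's entropy bound give

$$
\mathbb E\Delta^2\le CdM^2/N. \tag{6}
$$

**(a)** Fix $r$, and put $a=\log O^r$ and $\delta=\hat a-a$. By (2), $a$ is feasible. Optimality gives $\mathbb P_N\{(1_{R\in\mathsf{Pa}(r)}e^{\hat a}-1_{R=r})\delta\}\le0$, while (1) gives $P\{(1_{R\in\mathsf{Pa}(r)}e^a-1_{R=r})\delta\}=0$. Since $|\mathsf{Pa}(r)|\,\|e^{\hat a}\|_A\le2$,

$$
P(R=1_d)\,\mathbb E_\mu\{Q^r(e^\delta-1)\delta\}\le3\Delta\|\delta\|_A .
$$

As $|\delta|\le4B$, the left side is at least $c\|\delta\|^2/M$. So (2) gives $\|\delta\|_\infty\le CdM\Delta$.

Let $w=\sum_rQ^r$. By (5), $|\log(\hat w/w)|\le CdM^2\Delta$. Also, $\mathbb P_N(1_{R=1_d}w)$ and $\mathbb P_N(1_{R=1_d}wL_{(v)})$ are within $M\Delta$ of $1$ and $\theta$, respectively. Thus $|\hat\theta_{\rm local}-\theta|\le CdM^2\Delta$ when $dM^2\Delta$ is below a small constant. Otherwise the same bound holds because the error is at most 2. Now apply (6).

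**(b)** Take any $P,\tilde P\in\mathcal M$, and put

$$
\tau=4M\|\tilde P-P\|_{(k)},\qquad e_r=\log(\tilde Q^r/Q^r),\qquad\delta_r=\log(\tilde O^r/O^r).
$$

We have $\tilde P(1_{R=r}g)=\tilde P(1_{R=1_d}\tilde Q^rg)$, and likewise for $P$. Comparing the two laws on both families in $\mathcal F_k$ gives

$$
|\mathbb E_\mu\{(\tilde Q^r-Q^r)g\}|\le\tau\|g\|_A\quad\text{for all }g(l^{[r]})\text{ of degree at most }k. \tag{7}
$$

Since $\theta(P)=\sum_rP(1_{R=1_d}Q^rL_{(v)})$, we also have

$$
|\theta(\tilde P)-\theta(P)|\le\tau+C\max_r\|e_r\|. \tag{8}
$$

Let $x=\log(|\mathsf{Pa}(r)|O^r)$ and $g_0=\sum_{i<k}x^i/i!$. Then $\|g_0\|_A\le2$ and $\|e^x-g_0\|_\infty\le1/k!$. By (1),

$$
\tilde Q^r(1-e^{-\delta_r})=(\tilde Q^r-Q^r)-\frac{e^x}{|\mathsf{Pa}(r)|}\sum_{s\in\mathsf{Pa}(r)}(\tilde Q^s-Q^s).
$$

Multiply by $\delta_r$ and integrate against $\mu$. The left side is at least $c\|\delta_r\|^2$. On the right, apply (7) to $\delta_r$ in pattern $r$ and to $g_0\delta_r$ in each parent. With (2), this yields

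$$
\|\delta_r\|\le C\sqrt d\,\tau+\frac{C}{k!}\max_{s\in\mathsf{Pa}(r)}\|e_s\|. \tag{9}
$$

So far $k\ge1$ is arbitrary. If $k!\ge C_0M$ with $C_0$ large, then (5) and (9) give $\max_r\|e_r\|\le C\sqrt dM\tau$. Therefore

$$
|\theta(\tilde P)-\theta(P)|\le C\sqrt d\,M^2\|\tilde P-P\|_{(k)}. \tag{10}
$$

For the joint estimator, $\|\tilde P-P\|_{(k)}\le2\Delta$, and (6) finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

**Proof sketch.** We construct a function that low-degree moments cannot distinguish from zero under one law, or from a positive constant under a small tilt of that law. It creates a weak correlation in just one pattern. Majority votes amplify the resulting bias, an idea that goes back to von Neumann (1956). We obtain two laws with different targets whose moments agree, apart from an exponentially small initial discrepancy. A local limit theorem transfers this to the exact sample moments.

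*Proof.* **Step 1: the concealed correlation.** Steps 1–3 apply to any order $k$ with $p\ge(2k-1)D$. Put

$$
q=2k-1,\qquad t=\frac B{8q},\qquad\gamma=\frac12\Big(\frac t3\Big)^q\ge\Big(\frac B{96k}\Big)^{2k-1}.
$$

Choose disjoint sets $T_1,\dots,T_D$ of $q$ covariates each, and define

$$
w_j(x)=\prod_{i\in T_j}(1+tx_i),\qquad
\chi_j(x)=\frac1{2\cdot3^q}\sum_{\substack{U\subset T_j\\|U|\ge k}}x_U\prod_{i\in T_j\setminus U}(t-x_i).
$$

Set $w_0=1$, and let $\mathbb E_0$ denote expectation under the uniform law. We have $|\chi_j|\le1/2$. For every monomial $g(x)$ of degree at most $k-1$,

$$
\mathbb E_0(\chi_jg)=0,\qquad\mathbb E_0\{w_j(\chi_j-\gamma)g\}=0. \tag{11}
$$

The first identity holds because each $U$ in the sum contains a coordinate absent from $g$. For the second, the sum over all $U\subset T_j$ equals $\prod_i(x_i+t-x_i)=t^q$. So $\chi_j-\gamma$ is a combination of terms with $|T_j\setminus U|\ge k$. Each has a factor $t-x_i$ with $i$ absent from $g$, and this factor has mean zero under the product density $w_j$.

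**Step 2: the laws.** Let $W$ be the smallest odd integer with $W\ge16/\gamma^2$. Put $S=\lfloor J/W\rfloor$, and suppose $S\ge2$. Divide $\{J-SW+1,\dots,J\}$ into consecutive stages $I_1,\dots,I_S$ of length $W$.

For $j\in I_s$ with $s\ge2$, let $h_j(y)=\mathrm{sign}\sum_{i\in I_{s-1}}y_i$. For all other $j$, let $h_j=0$. Define $\mu$ by its density relative to the uniform law,

$$
\prod_{j=1}^D\{1-y_j\chi_j(x)h_j(y)\}.
$$

Since $h_j$ involves only indices below $j$, this is a probability density with uniform $X$-marginal. It is invariant under $y\mapsto-y$.

Let $f(z)=\gamma\,\mathbb E\,\mathrm{sign}(Z_1+\dots+Z_W)$, where the $Z_i$ are independent signs with mean $z$. This is an odd polynomial. For $|z|\le1/W$,

$$
f'(z)=\gamma W\binom{W-1}{(W-1)/2}2^{1-W}(1-z^2)^{(W-1)/2}\ge\frac{\gamma\sqrt W}2\ge2.
$$

For $|b|\le b_*:=B/(16W)$, set $b^{(S)}=b$ and $b^{(s-1)}=f^{-1}(b^{(s)})$. These are smooth odd functions of $b$, and $|b^{(s)}|\le2^{s-S}|b|$. Put $b_j=b^{(s)}$ for $j\in I_s$, and $b_j=0$ otherwise. Let $P_b$ have complete-case law $\mu$ and

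$$
Q_b^j(x,y)=w_j(x)\prod_{i=1}^j(1+b_iy_i).
$$

Then $\log(Q_b^j/Q_b^{j-1})$ is affine in $(x,y_j)$. Also, $|\log Q_b^j|\le2qt+4W|b|\le B/2$.

**Step 3: their moments.** Fix $y$ and integrate the blocks $T_i$ separately, using (11). For a monomial $g(x)$ of degree at most $k-1$ and any function $G(y)$, we get

$$
\mathbb E_\mu\{w_j\,g(X)G(Y)\}=\mathbb E_0(w_jg)\ \mathbb E_0\{(1-\gamma Y_jh_j)G(Y)\}. \tag{12}
$$

Taking $j=0$ shows that $Y$ is uniform under $\mu$. By sign symmetry, $\mathbb E_\mu(X_iY_j)=0$. So the matrix in Assumption 2.1.C is the identity, and $P_b$ is an interior law of $\mathcal D$. It has four further properties.

*(i) The laws $P_b$ and $P_{-b}$ have the same pattern probabilities. In each pattern $j\notin I_1$, their observed variables have the same moments up to order $k$.*

The map $y\mapsto-y$ exchanges the two laws. This settles the pattern probabilities and all monomials even in $y$. An odd monomial has the form $g(x)y_U$, where $g$ has degree at most $k-1$ and $\emptyset\ne U\subset\{j,\dots,D\}$. By (12), $\mathbb E_\mu(Q_b^j\,g\,Y_U)=0$ unless $U=\{j\}$. In that case it equals

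$$
\mathbb E_0(w_jg)\Big[b_j-\gamma\,\mathbb E_0\Big\{h_j\prod_{i<j}(1+b_iY_i)\Big\}\Big].
$$

For $j\in I_s$ with $s\ge2$, the bracket is $b^{(s)}-f(b^{(s-1)})=0$. Outside the stages, both of its terms vanish.

*(ii) In a pattern $j\in I_1$, the log likelihood ratio between $P_b$ and $P_{-b}$ is at most $8W2^{-S}|b|$ in absolute value.*

The bound holds for $\log(Q_b^j/Q_{-b}^j)$, and it is preserved by summing out the missing variables.

*(iii) For $b\ge0$, $\theta(P_b)=-\theta(P_{-b})\ge b/4$.*

By (12), $\mathbb E_\mu Q_b^j$ is $1$ or $1-b_j^2$. Moreover, $\mathbb E_\mu(Q_b^jY_J)$ is $0$ for $j\le J$ and $b$ for $j>J$. Hence $\theta(P_b)\ge(D-J)b/(D+1)\ge b/4$.

*(iv) In any pattern, flipping one observed coordinate changes the probability by a factor of at most $3^{W+2}$.*

A flip affects $Q_b^j$ and at most $W+1$ factors of $\mu$, each by a factor of at most 3. The bound is preserved by marginalization.

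**Step 4: testing.** Use the construction with order $2k$ and $b=b_*$. In this step, constants depend on $k$ and $B$. The numbers $W$ and $b_*$ are such constants. With $C$ large and $c$ small, the range of $N$ in the theorem is empty unless $S\ge2$.

The labels have the same law under $P_b$ and $P_{-b}$. By Chebyshev's inequality, all pattern counts are at least $N/(4M)$, except with probability $8M^2/N$. Given the labels, the patterns are independent, and the complete records have the same law under both hypotheses.

For an incomplete pattern $j\notin I_1$, property (i) shows that the monomials of degree at most $k$ have the same mean and covariance under both laws. By (iv), Lemma E.2 applies to their sums. For $j\in I_1$, we compare the entire records using (ii). The total variation distance between the two laws of the summary is thus at most

$$
8M^2/N+CMd^k(N/M)^{-1/10}+CN2^{-S}.
$$

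Since $S\ge D/(3W)-1$, this is below any prescribed positive constant when $d^C\le N\le e^{cD}$, for suitable $C$ and $c$. Take it below $1/2$. Le Cam's two-point bound and (iii) give $\mathcal E_k(N)\ge b_*^2/64$.

Both laws have the same $\mu$, so knowing it does not help. For several folds, add their total variation bounds. ∎

## Appendix C. Proof of Theorem 4.3

**Proof sketch.** For the lower bound, we shrink the laws of Appendix B at rate $N^{-1/2}$. Moments then need to agree only up to order $k$. For the upper bound, Padé approximation shows that each step adds an error of relative size about $\rho=(CB/k)^{2k-1}$. These additions are nearly orthogonal, so about $\rho^{-2}$ steps are needed to double the error.

*Proof of the lower bound.* Use the construction with order $k$, and first suppose $S\ge2$. Fix all parameters except $N$, and take $b=c_02^S/(W\sqrt N)$ with $N\to\infty$.

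By (ii) and Pinsker's inequality, the patterns in $I_1$ contribute at most $Cc_0$ to the total variation distance. Choose the absolute constant $c_0$ so that this is at most $1/4$.

In every other incomplete pattern, the monomials of degree at most $k$ have equal means under $P_{\pm b}$. Their covariances converge to a common nonsingular limit. Let $n$ be the size of this pattern. For each fixed $A$, Lemma E.2 shows that the likelihood ratio of the sums tends to one uniformly within distance $A\sqrt n$ of the mean. The complement has probability at most $d^k/A^2$. These patterns therefore contribute $o(1)$.

Le Cam's bound and (iii) now give

$$
\liminf_NN\mathcal E_k(N)\ge c\,4^S/W^2\ge cD^{-2}4^{J/W}.
$$

If $S\le1$, then $4^{J/W}\le16$. In that case the last bound follows from the ordinary two-point bound $c/N$: take $Q^j=1$ and independent coordinates, all uniform except that $\mathbb EY_J=\pm c/\sqrt N$. Finally, $J/W\ge D\gamma^2/54$, and the bound on $\gamma$ in Step 1 gives the claim.

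*Proof of the upper bound.* Let $\rho=(C_1B/k)^{2k-1}$ be as in Lemma E.1. We first prove a linear stability statement.

**Claim.** *Let $P\in\mathcal D$ and $D'\le D$. Suppose $e_0=0$ and, for $1\le j\le D'$, $e_j-e_{j-1}$ is affine in $(X,Y_j)$ and*

$$
|\mathbb E_\mu(Q^je_jg)|\le\sigma\|g\|_A\quad\text{for all }g(X,Y_j,\dots,Y_D)\text{ of degree at most }k. \tag{13}
$$

*Then $\max_{j\le D'}\|e_j\|\le\Gamma\sigma$, where $\Gamma=d^C\exp(CD\rho^2)\ge d$.*

Put $\zeta=\sqrt d\,\sigma$. Taking $g=e_j-e_{j-1}$ in (13) gives the crude bound

$$
\|e_j\|\le C(\|e_{j-1}\|+\zeta). \tag{14}
$$

Iterating (14) proves the claim if $\rho$ exceeds a given absolute constant. We may therefore assume that $\rho$ is as small as needed below.

**Comparing two patterns.** Write $Q^j=e^{a_j(X)}F_j$, where $F_j=\exp(\sum_{1\le i\le j}\beta_iY_i)$. Assumption 2.1.B gives $\|a_j\|_A\le B$ and $\sum_i|\beta_i|\le B$. Let $\beta(i,j)=\sum_{i<s\le j}|\beta_s|$.

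For $i<j$, apply Lemma E.1 to $a_j$ and $a_i$, obtaining polynomials $u,v$. Put $\omega=e^{a_j}u$. Then
$$
|\omega-1|\le\epsilon:=C/\log(2+1/\rho)\le1/2,\qquad |F_j\omega-Q^iv|\le C\{\rho+\beta(i,j)\}.
$$
Let $\delta$ be affine in $(X,Y_j,\dots,Y_D)$. Apply (13) to $u\delta$ in pattern $j$ and to $v\delta$ in pattern $i$. We obtain

$$
|\mathbb E_\mu\{F_j\omega\,(e_j-e_i)\delta\}|\le C\big[\zeta+\{\rho+\beta(i,j)\}\|e_i\|\big]\|\delta\|. \tag{15}
$$

**Growth in a window.** Let $c_*\le1$ be a small absolute constant, chosen below, and assume $\rho\le c_*$. Let $2^H$ be the largest power of two not exceeding $\min\{D,(c_*/\rho)^2\}$. Put $\beta_*=c_*/(H+1)$.

Call $[i_0,i_1]$ a *window* if $i_1-i_0\le2^H$ and $\beta(i_0,i_1)\le\beta_*$. In a window, let $E=\max_j\|e_j\|$, and use the inner product $\langle f,g\rangle_*=\mathbb E_\mu(F_{i_0}fg)$. Its norm is equivalent to $\|\cdot\|$ with absolute constants.

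Taking $i=j-1$ and $\delta=e_j-e_{j-1}$ in (15) gives

$$
\|e_j-e_{j-1}\|_*\le C\{\zeta+(\rho+|\beta_j|)E\}. \tag{16}
$$

Next, $|F_j\omega-F_{i_0}|\le C(\epsilon+\beta_*)\le C/(H+1)$. So for $i<j<j'$ in the window, (15) gives

$$
|\langle e_j-e_i,e_{j'}-e_j\rangle_*|\le C\Big[\frac{\|e_j-e_i\|_*}{H+1}+\zeta+\{\rho+\beta(i,j)\}E\Big]\|e_{j'}-e_j\|_*. \tag{17}
$$

Fix $j$ in the window. For $0\le\ell\le H$, divide $[i_0,j]$ into consecutive intervals of length $2^\ell$, the last possibly shorter. Let $A_\ell^2$ be the sum of the squared $*$-norms of the increments of $e$ over these intervals. Put

$$
z_\ell=2^{(H-\ell)/2}(\zeta+\rho E)+\beta_*E.
$$

By (16), $A_0\le Cz_0$. Merge adjacent intervals, and bound the cross terms by (17) and the Cauchy–Schwarz inequality. This gives

$$
A_{\ell+1}^2\le\Big(1+\frac C{H+1}\Big)A_\ell^2+Cz_\ell A_\ell,
\qquad\text{hence}\qquad
A_{\ell+1}\le\Big(1+\frac C{H+1}\Big)A_\ell+Cz_\ell.
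$$

It follows that

$$
\|e_j-e_{i_0}\|\le CA_H\le C\sum_{\ell=0}^Hz_\ell\le C\sqrt D\,\zeta+Cc_*E.
$$

The constant $C$ does not depend on $c_*$. Choose $c_*$ with $Cc_*\le1/2$. Then $E\le2\|e_{i_0}\|+C\sqrt D\,\zeta$.

**Covering the chain.** Starting from 0, cross a maximal window, take one further step using (14), and repeat. Each round multiplies $\|e_j\|+\sqrt D\,\zeta$ by at most $C$, including at its intermediate indices.

Every round but the last either advances more than $2^H$ steps or uses more than $\beta_*$ of $\sum_i|\beta_i|$. The number of rounds is at most

$$
1+D/2^H+B/\beta_*\le C(D\rho^2+\log D).
$$

This proves the claim.

**The nonlinear equations.** Take $P,\tilde P\in\mathcal D$, with $\tau$ and $e_j$ as in Appendix A. Let $E_j=\max_{i\le j}\|e_i\|$. Since $|e_i|\le1/2$, we have $|e^{e_i}-1-e_i|\le e_i^2$. So (7) implies (13) up to index $j$ with $\sigma=\tau+2E_j^2$. Thus

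$$
E_j\le\Gamma(\tau+2E_j^2).
$$

Suppose $\tau\le c/\Gamma^2$ with $c$ small. If $E_{j-1}\le2\Gamma\tau$, then (9) gives $E_j\le C\Gamma\tau$. Hence $2E_j^2\le\tau$, and so $E_j\le2\Gamma\tau$. By induction, $E_D\le2\Gamma\tau$.

If $\tau>c/\Gamma^2$, use $E_D\le1/2$. In both cases $E_D\le C\Gamma^2\tau$. For the joint estimator, $\tau\le8M\Delta$. By (8) and (6), its risk is at most $C\Gamma^4dM^4/N$, which has the stated form. ∎

## Appendix D. Proof of Theorem 4.5

**Proof sketch.** We place the sets $T_j$ at random. A fixed bounded function is unlikely to detect them, by the Parseval argument used for statistical queries (Blum et al., 1994). To handle bases of arbitrary scale, we normalize by a robust scatter matrix of the kind studied by Maronna (1976).

*Proof of the lower bound.* Take $k=\lfloor\log D/(10\log\log D)\rfloor$ in Appendix B. Then $W\le D^{2/5+o(1)}$. For large $D$, we have $W\le\sqrt D$ and $S\ge\sqrt D/3$.

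Divide the covariates into $D$ groups of size $D$. Choose the $T_j$ independently, with $T_j$ a uniform $q$-subset of group $j$. Write $\mathbb E_T$ for expectation over this choice.

**Step 1: reduction to projections.** Consider the path $P_b$ at $b=0$. Every pattern has probability $1/M$, with derivative zero. The law of $L$ in pattern $j$ is $\nu_j=w_j\mu$, and its score is

$$
s_j=\sum_{i\le j}\dot b_iY_i,\qquad\dot b_i=f'(0)^{s-S}\ \text{ for }i\in I_s,
$$

with $\dot b_i=0$ outside the stages. The score does not depend on $T$. It satisfies $|s_j|\le2W$ for all $j$, and $|s_j|\le2W2^{-S}$ for $j\in I_1$. Also $s_0=0$.

Let $\Pi_j$ be the $L_2(\nu_j)$ projection onto $\operatorname{span}\Phi^j$. By (iii), every $F$ feasible in (4) satisfies

$$
\frac14\le\dot\theta=\frac1M\sum_{j=1}^D\mathbb E_{\nu_j}\{F(L,j)s_j\}\le(P_0F^2)^{1/2}\max_{j\ge1}\|\Pi_js_j\|_{L_2(\nu_j)}. \tag{18}
$$

**Step 2: bounded functions.** Fix $j\ge1$ with $j\notin I_1$. Let $\bar\nu_j$ have density $w_j(1-\gamma y_jh_j)$ relative to the uniform law. Its marginal density on the variables observed in pattern $j$ is $w_j\in[1/2,2]$.

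Under $\bar\nu_j$, the conditional mean of $s_j$ given those variables is zero. For $j\in I_s$, it equals $Y_j\{\dot b^{(s)}-f'(0)\dot b^{(s-1)}\}=0$. Outside the stages, $\dot b_j=h_j=0$.

We claim that every function $g$ with $|g|\le1$, not depending on $T$, satisfies

$$
\mathbb E_T|\nu_jg-\bar\nu_jg|\le\eta:=2D(q/D)^{k/2}. \tag{19}
$$

Pass from $\nu_j$ to $\bar\nu_j$ one factor at a time, replacing $\chi_i$ by $0$ for $i\ne j$, and $\chi_j$ by $\gamma$. The $i$th replacement changes the expectation by $\mathbb E_0(G\xi)$, where $\xi$ is $\chi_i$ or $w_j(\chi_j-\gamma)$. Here $G$ is a function of group $i$, obtained by integrating $g\,y_ih_i$ against the other factors. Those factors form a probability density, so $|G|\le1$. Moreover, $G$ does not depend on $T_i$.

We have $|\xi|\le2$. By (11), $\xi$ contains only monomials $x_U$ with $U\subset T_i$ and $|U|\ge k$. Each fixed $U$ of that size lies in $T_i$ with probability at most $(q/D)^k$. The Cauchy–Schwarz inequality and Parseval's identity give
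$$
\mathbb E_{T_i}\{\mathbb E_0(G\xi)\}^2\le4(q/D)^k.
$$
Summing the square roots over $i$ proves (19).

**Step 3: arbitrary bases.** Remove any linear dependencies from $\Phi=\Phi^j$. There are finitely many choices of $T$, and each $\nu_j$ has full support. So some $\kappa>0$ satisfies $\kappa I\preceq\mathbb E_{\nu_j}\Phi\Phi^\top$ for all $T$.

Put $A=\eta^{-1/3}$. Brouwer's theorem on the set $\{\kappa I\preceq\Sigma\preceq\kappa I+\mathbb E_0\Phi\Phi^\top\}$ gives a solution of

$$
\Sigma=\kappa I+\mathbb E_0\Big[\Phi\Phi^\top\min\Big\{1,\frac{A^2}{\Phi^\top\Sigma^{-1}\Phi}\Big\}\Big].
$$

Let $\phi=\Sigma^{-1/2}\Phi$ and $\bar\phi=\phi\min(1,A/|\phi|)$. Neither depends on $T$, and $I=\kappa\Sigma^{-1}+\mathbb E_0\bar\phi\bar\phi^\top$. Taking traces shows that $\{|\phi|>A\}$ has uniform probability at most $K/A^2$.

Let $Z$ be the sum of the absolute entries of $(\nu_j-\bar\nu_j)\bar\phi\bar\phi^\top$. By (19), $\mathbb E_TZ\le K^2A^2\eta$. The matrix $\Omega=\mathbb E_{\nu_j}\phi\phi^\top$ satisfies both

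$$
\Omega\succeq\kappa\Sigma^{-1}\qquad\text{and}\qquad\Omega\succeq\tfrac12\mathbb E_0\bar\phi\bar\phi^\top-ZI.
$$

Hence $3\Omega\succeq(1-2Z)I$. Put $\bar s=s_j/(2W)$. When $Z\le1/4$,

$$
\|\Pi_j\bar s\|_{L_2(\nu_j)}\le\nu_j(|\phi|>A)^{1/2}+\sqrt6\,\big|\mathbb E_{\nu_j}(\phi\,\bar s\,1_{|\phi|\le A})\big|.
$$

The last expectation is zero under $\bar\nu_j$, and the left side is always at most 1. Markov's inequality and (19) give

$$
\mathbb E_T\|\Pi_j\bar s\|_{L_2(\nu_j)}\le4K^2A^2\eta+(2K/A^2+\eta)^{1/2}+\sqrt6KA\eta\le9K^2\eta^{1/3}.
$$

So for some $T$, the maximum in (18) is at most $2W(9DK^2\eta^{1/3}+2^{-S})$. Since $\eta=D^{-(1/2-o(1))k}$, we obtain

$$
V_\Phi(P_0)\ge K^{-4}D^{(1/30-o(1))\log D/\log\log D}.
$$

*Proof of the upper bound.* Use all monomials of degree at most $k$, where $k$ is the least integer with $k!\ge C_0(D+1)$. There are at most $2d^k\le D^{C\log D/\log\log D}$ of them.

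By finite-dimensional Hilbert space duality, $V_\Phi(P)$ is the supremum of $\dot\theta^2$ over paths satisfying $|\dot PF|\le(PF^2)^{1/2}$ for all $F\in\mathcal H_\Phi$. The class $\mathcal F_k$ lies in $\mathcal H_\Phi$ and is bounded by 2. Along such a path, $\|P_z-P\|_{(k)}\le2|z|+o(z)$. By (10), $\dot\theta^2\le CdM^4\le CD^6$. ∎

## Appendix E. Related Lemmas

**Lemma E.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $k\ge1$, $0<B\le1/4$ and $\rho=(C_1B/k)^{2k-1}$. For affine functions $a,a'$ of $X$ with $\|a\|_A,\|a'\|_A\le B$, there are polynomials $u,v$ in $X$ of degree at most $k-1$ such that*

$$
\|u\|_A,\|v\|_A\le C,\qquad\|e^au-e^{a'}v\|_\infty\le\rho,\qquad\|e^au-1\|_\infty\le\frac C{\log(2+1/\rho)}.
$$

*Proof.* Let $h$ be the largest integer in $\{0,\dots,k-1\}$ with $(2B)^h\ge k^{-4}$. Then $h\le4\log_2k$. Put $n=k-1-h$. The diagonal Padé polynomial of the exponential (Baker and Graves-Morris, 1996) is

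$$
\mathsf p_n(z)=\sum_{i=0}^n\frac{n!\,(2n-i)!}{(2n)!\,(n-i)!}\frac{z^i}{i!}.
$$

Its $i$th coefficient is at most $2^{-i}/i!$, and it satisfies

$$
e^z\mathsf p_n(-z)-\mathsf p_n(z)=\frac{(-1)^nz^{2n+1}}{(2n)!}\int_0^1s^n(1-s)^ne^{sz}\,ds. \tag{20}
$$

Put $x=a-a'$. For complex $|z|\le1/(2B)$, we have $\|\mathsf p_n(-zx)-1\|_A\le e^{1/2}-1<2/3$. So $G(z)=e^{-za}/\mathsf p_n(-zx)$ is analytic on this disc, with $\|G(z)\|_A\le5$.

Its $i$th Taylor coefficient $G_i$ is a real polynomial of degree at most $i$. Cauchy's estimate gives $\|G_i\|_A\le5(2B)^i$. Set

$$
\bar G=\sum_{i\le h}G_i,\qquad u=\mathsf p_n(-x)\bar G,\qquad v=\mathsf p_n(x)\bar G.
$$

The bounds on the degrees and norms follow. By (20),

$$
\|e^au-e^{a'}v\|_\infty\le\frac{C(2B)^{2n+1}}{(2n)!}\le Ck^8(2k)^{2h+1}\frac{(2B)^{2k-1}}{(2k-1)!}\le\Big(\frac{C_1B}k\Big)^{2k-1}.
$$

The last step uses $k^8(2k)^{2h+1}\le C^k$.

Also, $e^au-1=e^a\mathsf p_n(-x)\{\bar G-G(1)\}$ is bounded by $C(2B)^{h+1}$. If $h<k-1$, then $(2B)^{h+1}\le\min(k^{-4},2B)$. If $h=k-1$, then $(2B)^{h+1}\le2B\cdot2^{1-k}$. In both cases it is at most $C\sqrt B/k^2$. Since $\log(2+1/\rho)\le Ck\log(k/B)$, the last bound of the lemma follows. ∎

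The next lemma follows the Fourier approach to high-dimensional local limit theorems of Kuperberg, Lovett and Peled (2017). We recode signs as zeros and ones, which does not change the information in a summary.

**Lemma E.2.** *Let $\nu$ be a positive law on a cube $\{0,1\}^{d'}$, with $d'\le d$ and $d\ge2$. Suppose flipping one coordinate changes $\nu$ by a factor of at most $\Lambda$. Let $\phi$ be the vector of the $m\le d^k$ nonconstant monomials of degree at most $k$, with mean $a$ and covariance $\Sigma$. Let $Z_n$ be the sum of $n$ independent copies of $\phi$.*

*Then $\Sigma$ is nonsingular. There is $C=C(k,\Lambda)$ such that, for $n\ge d^C$ and $z\in\mathbb Z^m$ with $|z-na|\le n^{11/20}$,*

$$
\Big|\frac{P(Z_n=z)}{\varphi(z)}-1\Big|\le n^{-1/10},
$$

*where $\varphi$ is the $N(na,n\Sigma)$ density. In particular, two such laws with equal $a$ and $\Sigma$ give sums within total variation distance $Cd^kn^{-1/10}$.*

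*Proof.* **Characteristic function.** We first show that, for some $\sigma\ge d^{-C}$,

$$
|\mathbb E e^{\mathrm i\xi^\top\phi}|\le e^{-\sigma|\xi|^2},\qquad\xi\in[-\pi,\pi]^m. \tag{21}
$$

Write the left side as $1-\eta$, and let $[x]$ be the distance from $x$ to $2\pi\mathbb Z$. For a suitable phase $\vartheta$, the function $g=\xi^\top\phi-\vartheta$ satisfies $\mathbb E(1-\cos g)=\eta$. Hence $\mathbb E[g]\le3\sqrt\eta$, where $[g]$ denotes this distance.

For nonempty $U$ with $|U|\le k$, take the alternating sum of $g$ over the $2^{|U|}$ settings of the coordinates in $U$. It equals $\sum_{V\supseteq U}\xi_Vx_{V\setminus U}$. Overwriting those coordinates with fixed values produces a law with density at most $(2\Lambda)^k$ relative to $\nu$. The triangle inequality for the distance gives

$$
|\xi_U|\le3(4\Lambda)^k\sqrt\eta+\sum_{V\supsetneq U}|\xi_V|.
$$

Downward induction on $|U|$ gives $\max_U|\xi_U|\le3(8m\Lambda)^k\sqrt\eta$, which proves (21). Letting $\xi\to0$ shows $\Sigma\succeq2\sigma I$. We choose $\sigma$ so that (21) also holds for laws with flip ratio $2\Lambda$.

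**Inversion.** Put $\lambda=\Sigma^{-1}(z/n-a)$. For $n\ge d^C$, we have $|\lambda|\le n^{-2/5}$, and the law proportional to $e^{\lambda^\top\phi}\nu$ has flip ratio at most $2\Lambda$. With $\mathsf M(\zeta)=\mathbb Ee^{\zeta^\top(\phi-a)}$,

$$
P(Z_n=z)=(2\pi)^{-m}\int_{[-\pi,\pi]^m}\mathsf M(\lambda+\mathrm i\xi)^ne^{-n(\lambda+\mathrm i\xi)^\top\Sigma\lambda}\,d\xi.
$$

For complex $\zeta$ with $\sqrt m|\zeta|\le1/2$, we have $\log\mathsf M(\zeta)=\zeta^\top\Sigma\zeta/2+O(m^{3/2}|\zeta|^3)$. On $|\xi|\le n^{-2/5}$, the integrand is therefore

$$
e^{-n\lambda^\top\Sigma\lambda/2}\,e^{-n\xi^\top\Sigma\xi/2}\{1+O(m^{3/2}n^{-1/5})\}.
$$

Outside this ball, (21) for the tilted law bounds its modulus by $2e^{-n\lambda^\top\Sigma\lambda/2}e^{-\sigma n^{1/5}}$.

The Gaussian expression, integrated over all of $\mathbb R^m$ with the factor $(2\pi)^{-m}$, gives $\varphi(z)$. By Markov's inequality, a fraction at most $m/(2\sigma n^{1/5})$ of it lies outside the ball. Since $\det\Sigma\le1$, the total relative error is at most

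$$
Cm^{3/2}n^{-1/5}+\frac m{2\sigma n^{1/5}}+2(2\pi n)^{m/2}e^{-\sigma n^{1/5}}.
$$

This is at most $n^{-1/10}$ for $n\ge d^C$. The final assertion follows from $P(|Z_n-na|>n^{11/20})\le mn^{-1/10}$. ∎

## References

Baker, G. A. and P. Graves-Morris (1996). *Padé Approximants*, 2nd ed. Cambridge University Press.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Chen, Y.-C. (2022). Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics* 50, 129–146.

Cho, Y., J. K. Kim and E. Berg (2026). Pattern graph models for non-monotone missing data with an application to myocardial infarction complications. arXiv:2610.22757.

Dagan, Y. and V. Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

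Dong, J., R. K. W. Wong and K. C. G. Chan (2025). Efficient estimation under multiple missing patterns via balancing weights. arXiv:2504.13467.

Huggins, J., R. Adams and T. Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Jayakumar, A., S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

Kuperberg, G., S. Lovett and R. Peled (2017). Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis* 27, 919–972.

Li, X. and N. Jiang (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association* 88, 125–134.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics* 4, 51–67.

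Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63, 581–592.

Suen, D. and Y.-C. Chen (2026). Modeling multivariate missingness with tree graphs and conjugate odds. arXiv:2602.16992.

Thijs, H., G. Molenberghs, B. Michiels, G. Verbeke and D. Curran (2002). Strategies to fit pattern-mixture models. *Biostatistics* 3, 245–265.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Wang, R., D. P. Foster and S. M. Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. *Annals of Statistics* 47, 965–993.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* 110, 910–922.
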